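# Multi-Armed Bandits with Network Interference: A Proof by Cell Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments on networks, treating one unit can change the rewards of others. Agarwal, Agarwal, Masoero and Whitehouse (2024) model this by a bandit with $N$ units and $\mathcal A$ treatments, in which each unit responds to the treatments of at most $s$ units. Their main results are $T^{2/3}$ regret bounds for two explore-then-commit algorithms, based on least squares when the network is known and on the Lasso when it is not. Their proofs control a random design matrix and then invoke general regression theorems. We give a self-contained proof for the same algorithms that uses only convexity and scalar Chernoff bounds. Both estimators nearly match the sample mean on each treatment configuration of a unit's neighborhood, and the Lasso gives no weight to the remaining units. For unknown networks we obtain the original theorem with its original tuning. For known networks we obtain a stronger bound, and we repair a missing factor of $(\log N)^{1/3}$ in the original statement.

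## 1 Introduction

A retailer who discounts one product changes the demand for its substitutes. To learn good discounts, the retailer must in principle compare all $\mathcal A^N$ ways of assigning $\mathcal A$ treatments to $N$ products. Agarwal et al. (2024) showed that the regret need not be exponential in $N$ if each product is affected by the discounts on at most $s$ products. Up to logarithms, their Theorem 4.1 gives regret $(\mathcal A^sT)^{2/3}$ over $T$ rounds when these neighborhoods are known. Their Theorem 5.1 gives $N^{1/3}(\mathcal A^sT)^{2/3}$ when they are unknown. (We refer throughout to the arXiv version of May 2024.)

The original analysis estimates the Fourier coefficients of each reward function and converts coefficient error into regret. It quotes a singular value bound for random matrices, an error bound for ordinary least squares (OLS), and an error bound for the Lasso under incoherence.

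Regret, however, depends only on fitted values, and these can be bounded directly. Call a set of assignments a *cell* if it is obtained by fixing the treatments in a unit's neighborhood. An optimal fit cannot be improved by shifting its value on one cell. This fact reduces the error on that cell to a single sum of independent random variables.

**Contributions.**

(i) We prove one short estimate, Proposition 3.1, that serves both algorithms. A single Chernoff bound handles the noise and the random number of visits to a cell together.

(ii) For known interference, the regret bound follows at once, with an estimation term smaller than the original by a factor $\mathcal A^{s/2}$. The printed theorem claims a bound free of $N$, which is false for its printed exploration length. We prove that bound once $N$ is deleted from the exploration length.

(iii) For unknown interference, one more observation suffices: a Fourier character involving a non-neighbor is a fair sign, independent of the neighborhood's data. The original theorem follows with no incoherence, eigenvalue or cone condition.

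## 2 Related Work

**Bandits with interference.** The model and both algorithms are due to Agarwal et al. (2024), whose Lasso algorithm builds on Hao et al. (2020). We know of no other proof of their two theorems. Jamshidi et al. (2026) use cell means in an upper-confidence algorithm for known graphs. Its expected regret $\widetilde O(\sqrt{\mathcal A^sT})$ is better than the explore-then-commit rates considered here. For unknown graphs, Wang et al. (2026) study rewards that are linear in the treatments. Gleich et al. (2026) study posterior sampling, as well as graph discovery when spillovers are bounded below. These later guarantees concern other algorithms or models.

**Regression and Fourier analysis.** Our ingredients are classical. A saturated least squares model returns cell means, as in the analysis of variance. The indicator of a subcube has Fourier $\ell_1$ norm one (see Kushilevitz and Mansour, 1993; O'Donnell, 2014). Solving a restricted Lasso and then checking the omitted coordinates is the primal-dual witness method (Wainwright, 2009). The closest precedent for our Lemma C.1 is Theorem 3 of Meinshausen and Bühlmann (2006), which uses independence to keep the Lasso from joining different components of a Gaussian graphical model. The regret decomposition is the usual one for explore-then-commit (Lattimore and Szepesvári, 2020, Chapter 6). Our contribution is to combine these facts so that the design matrix never has to be analyzed.

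## 3 Model & Background

We recall the setting, write both estimators as minimizers of one objective, and state the estimate common to the two proofs.

### 3.1 Problem Set-up

In round $t$ the learner picks $\mathbf a_t\in[\mathcal A]^N$. For every unit $n\in[N]$ it sees $R_{nt}=r_n(\mathbf a_t)+\epsilon_{nt}$, where $r_n:[\mathcal A]^N\to[0,1]$ is unknown. As in the source paper, $\mathcal A\ge2$ is a power of two.

**Assumption 1.** The $\epsilon_{nt}$ are independent of one another and of the learner's random draws. They are 1-sub-Gaussian: $\mathbb E e^{u\epsilon_{nt}}\le e^{u^2/2}$ for all real $u$.

The only concentration result we quote is Hoeffding's inequality. For independent 1-sub-Gaussian $Z_1,\dots,Z_m$ and $u>0$,

$$\mathbb P\Big(\Big|\frac1m\sum_{t=1}^m Z_t\Big|\ge u\Big)\le 2e^{-mu^2/2}.\tag{1}$$

It applies in particular to independent fair signs multiplied by constants in $[-1,1]$.

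**Regret.** Let $\mathbf a^*$ maximize $\bar r=N^{-1}\sum_n r_n$, and put $\mathrm{Reg}_T=\sum_{t\le T}(\bar r(\mathbf a^*)-\bar r(\mathbf a_t))$. Both algorithms explore for $E$ rounds, form estimates $\hat r_n$, and then commit to a maximizer of $\sum_n\hat r_n$. If $E\ge T$, they explore throughout. Every round costs at most one, and maximizing an estimate of $\bar r$ loses at most twice its uniform error. Hence, for $E<T$,

$$\mathrm{Reg}_T\le E+2TD,\qquad D:=\frac1N\sum_{n=1}^N\|\hat r_n-r_n\|_\infty.\tag{2}$$

Since $\mathrm{Reg}_T\le T$ always holds, a bound $\mathrm{Reg}_T\le E+2T\eta$ needs proof only when $E<T$ and $\eta\le1$.

### 3.2 Background on Discrete Fourier Analysis

Write each treatment as $\log_2\mathcal A$ signs, so that $\mathbf a$ corresponds bijectively to $\mathbf v(\mathbf a)\in\{-1,1\}^{N\log_2\mathcal A}$. The $\mathcal A^N$ characters $\chi_S(\mathbf a)=\prod_{i\in S}v_i(\mathbf a)$ form an orthonormal basis under the uniform measure. For $f=\sum_S\theta_S\chi_S$, set $\|f\|_*=\sum_S|\theta_S|$. Given $\lambda\ge0$, the objective for unit $n$ is

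$$F_n(f)=\frac1{2E}\sum_{t=1}^E\big(R_{nt}-f(\mathbf a_t)\big)^2+\lambda\|f\|_*.$$

### 3.3 Model: Neighborhoods and Cells

**Assumption 2.** Each $r_n$ depends only on the treatments of a set $\mathcal N(n)$ of at most $s$ units, where $1\le s\le N$.

Put $K=\mathcal A^s$. The *cells* of unit $n$ are the classes of assignments that agree on $\mathcal N(n)$. There are at most $K$ cells, and each has probability at least $1/K$ under the uniform measure.

Let $\mathcal B(n)$ index the signs that encode the treatments in $\mathcal N(n)$. The cell $C$ containing $\mathbf b$ has indicator

$$\mathbf 1_C=\prod_{i\in\mathcal B(n)}\frac{1+v_i(\mathbf b)v_i}{2}=2^{-|\mathcal B(n)|}\sum_{S\subseteq\mathcal B(n)}\chi_S(\mathbf b)\chi_S,\qquad\text{so}\qquad\|\mathbf 1_C\|_*=1.\tag{3}$$

Thus $V_n:=\operatorname{span}\{\chi_S:S\subseteq\mathcal B(n)\}$ is exactly the space of functions that are constant on cells, and it contains $r_n$. We call a minimizer of $F_n$ over $V_n$ a *neighborhood fit*. The next result is proved in Appendix A.

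**Proposition 3.1.** *Under Assumptions 1 and 2, fix a unit $n$, and let $0<\eta\le1$ and $0\le\lambda\le\eta/(8K)$. With probability at least $1-2Ke^{-E\eta^2/(4K)}$ over the noise and $E$ independent uniform assignments, every neighborhood fit $g$ satisfies $\|g-r_n\|_\infty\le\eta$.*

## 4 Network Bandits with Known Interference

OLS on the characters indexed by $S\subseteq\mathcal B(n)$ is a neighborhood fit with $\lambda=0$. In our notation, the first algorithm of Agarwal et al. is therefore the following.

> **Algorithm 1.**
> 1. Play independent uniform assignments $\mathbf a_1,\dots,\mathbf a_E$.
> 2. For each $n$, let $\hat r_n$ minimize $F_n$ over $V_n$, with $\lambda=0$.
> 3. In all later rounds, play a maximizer of $\sum_n\hat r_n$.

### 4.1 Regret Analysis

Appendix B contains the proof of the following theorem.

**Theorem 4.1.** *Under Assumptions 1 and 2, let $T,E\ge1$ and $\delta\in(0,1)$.*

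*(a) With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le E+4T\sqrt{K\log(2NK/\delta)/E}.$$

*For the original choice $E=\lceil(TK)^{2/3}[\log(N/\delta)+s\log\mathcal A]^{1/3}\rceil$, this is at most $5E$.*

*(b) Suppose OLS returns the coefficient vector of least Euclidean norm when its solution is not unique. With probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le E+8T\sqrt{K\log(2K/\delta)/E}.$$

*For $E=\lceil(TK)^{2/3}[\log(1/\delta)+s\log\mathcal A]^{1/3}\rceil$, this gives*

$$\mathrm{Reg}_T\le9E=O\big([s\log(\mathcal A/\delta)]^{1/3}(T\mathcal A^s)^{2/3}\big).$$

**Comparison to the original proof.** That proof passes through the smallest singular value of the design and the $\ell_2$ error of OLS (Lemmas B.1–B.3 there). It arrives at $E+O\big(TK\sqrt{\log(NK/\delta)/E}\big)$. Part (a) needs only Proposition 3.1 and a union bound, and it saves $\sqrt K$ in the second term. The saving improves the rate: taking $E=\lceil T^{2/3}[K\log(2K/\delta)]^{1/3}\rceil$ in part (b) gives regret $O\big([s\log(\mathcal A/\delta)]^{1/3}\mathcal A^{s/3}T^{2/3}\big)$.

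### 4.2 Dependence on $N$

The printed Theorem 4.1 of Agarwal et al. pairs the exploration length in (a) with the $O(\cdot)$ bound in (b). This pairing cannot hold with a constant independent of $N$.

To see this, take $\mathcal A=2$, $s=1$, $\delta=1/4$, no noise, and $r_n(\mathbf a)=\mathbf 1\{a_n=1\}$. For each $N$, take $T$ large enough that $E\le T$ and the original horizon condition holds. The regret from exploration is distributed as $N^{-1}\mathrm{Bin}(NE,1/2)$. With probability at least $1/2$ it is therefore at least $E/2\ge\frac12T^{2/3}(\log N)^{1/3}$, whereas the printed bound is $O(T^{2/3})$.

Part (a) keeps the printed exploration length, and part (b) keeps the printed bound. The $\widetilde O$ rate announced by Agarwal et al. is unaffected.

## 5 Network Bandits with Unknown Interference

A learner who does not know $\mathcal N(n)$ cannot restrict to $V_n$. The second algorithm of Agarwal et al. runs the Lasso on all $\mathcal A^N$ characters.

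> **Algorithm 2.**
> 1. Play independent uniform assignments $\mathbf a_1,\dots,\mathbf a_E$.
> 2. For each $n$, let $\hat r_n$ be any minimizer of $F_n$ over all functions, with $\lambda>0$.
> 3. In all later rounds, play a maximizer of $\sum_n\hat r_n$.

### 5.1 Regret Analysis

We prove the following in Appendix C. The values of $\lambda$ and $E$ are the original ones, with $E$ rounded up.

**Theorem 5.1.** *Under Assumptions 1 and 2, let $T\ge1$ and $\delta\in(0,1)$. Run Algorithm 2 with*

$$E=\Big\lceil(T\mathcal A^s)^{2/3}\big[\log(N/\delta)+N\log\mathcal A\big]^{1/3}\Big\rceil,\qquad\lambda=4\sqrt{\frac{\log(2\mathcal A^N)}E}+4\sqrt{\frac{\log(2N/\delta)}E}.$$

*With probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le161E=O\big([N\log(\mathcal A/\delta)]^{1/3}(T\mathcal A^s)^{2/3}\big).$$

**Comparison to the original proof.** That proof establishes incoherence of an $\mathcal A^N\times\mathcal A^N$ Gram matrix. It then quotes an $\ell_2$ error bound for the Lasso and a further inequality that converts it to $\ell_1$. We show only that the Lasso solution lies in $V_n$, after which Proposition 3.1 applies. This also explains why the algorithm succeeds: whenever the bound is nontrivial, with high probability it returns a fit that it could have computed had it known the graph.

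## 6 Conclusion

Both explore-then-commit guarantees of Agarwal et al. follow from testing the optimality of a fit against simple functions. Cell indicators determine its values, and independence rules out the characters that involve non-neighbors. The second step uses the independence of treatments across units during exploration. It would be useful to find a similarly short argument for dependent designs, such as those with a treatment budget.

## A Proof of Proposition 3.1

When a unit is fixed, we drop the subscript $n$. Sums over $t$ run from $1$ to $E$.

For a neighborhood fit $g$, define the linear functional $\rho(h)=E^{-1}\sum_t(R_t-g(\mathbf a_t))h(\mathbf a_t)$. Expanding the square gives, for every function $h$,

$$F(g+h)-F(g)=\frac1{2E}\sum_th(\mathbf a_t)^2-\rho(h)+\lambda\big(\|g+h\|_*-\|g\|_*\big).\tag{4}$$

Apply this to $\tau h$ with $h\in V$ and $0<\tau\le1$. The left side is nonnegative, and convexity gives $\|g+\tau h\|_*-\|g\|_*\le\tau(\|g+h\|_*-\|g\|_*)$. Dividing by $\tau$ and letting $\tau\downarrow0$ yields

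$$\rho(h)\le\lambda\big(\|g+h\|_*-\|g\|_*\big)\qquad(h\in V).\tag{5}$$

By (3) and the triangle inequality, the choices $h=\pm\mathbf 1_C$ give $|\rho(\mathbf 1_C)|\le\lambda$ for every cell $C$.

Fix a cell $C$, of probability $p\ge1/K$. The function $g-r$ is constant on $C$. If this constant exceeds $\eta$, then

$$W:=\sum_t\mathbf 1_C(\mathbf a_t)(\epsilon_t-\eta)\ \ge\ E\rho(\mathbf 1_C)\ \ge\ -E\lambda.$$

This holds even if $C$ is never visited. The sum $W$ does not involve $g$, and its terms are independent. Since $1-e^{-x}\ge3x/4$ on $[0,1/2]$,

$$\mathbb Ee^{\eta W}\le\big(1-p+pe^{-\eta^2/2}\big)^E\le e^{-3E\eta^2/(8K)}.\tag{6}$$

Markov's inequality and $\lambda\le\eta/(8K)$ now give

$$\mathbb P(W\ge-E\lambda)\le e^{E\eta\lambda-3E\eta^2/(8K)}\le e^{-E\eta^2/(4K)}.$$

The case $g-r<-\eta$ on $C$ is the same, with $-\epsilon_t$ in place of $\epsilon_t$. A union bound over two signs and at most $K$ cells finishes the proof. ∎

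## B Proofs for Known Interference

### B.1 Helper Lemma

This lemma is needed only to remove $\log N$ in part (b). It lets us average over units in place of a union bound.

**Lemma B.1.** *For $0<\eta\le1$, the minimum-norm OLS fit satisfies*

$$\mathbb E\big(\|\hat r_n-r_n\|_\infty-\eta\big)_+\le\frac{8K^2}{E\eta}\,e^{-E\eta^2/(4K)}.$$

*Proof.* The squared loss separates over cells, so the fit is the sample mean on each visited cell. By Parseval's identity, the minimum-norm fit is zero on the other cells.

Fix a cell, with probability $p$, visit count $M\sim\mathrm{Bin}(E,p)$ and error $\Delta$. Put $z=e^{-\eta^2/2}\ge1/2$. When $M\ge1$, inequality (1) gives

$$\mathbb E\big[(|\Delta|-\eta)_+\mid M\big]\le\int_\eta^\infty2e^{-Mu^2/2}\,du\le\frac{2z^M}{M\eta}\le\frac8\eta\cdot\frac{z^{M+1}}{M+1}.$$

The final bound also holds when $M=0$, because then $|\Delta|\le1$. By the second inequality in (6),

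$$\mathbb E\frac{z^{M+1}}{M+1}=\int_0^z(1-p+pu)^E\,du\le\frac{(1-p+pz)^{E+1}}{p(E+1)}\le\frac KE\,e^{-E\eta^2/(4K)}.$$

Summing over at most $K$ cells proves the lemma. ∎

### B.2 Proof of Theorem 4.1

(a) Let $\eta=2\sqrt{K\log(2NK/\delta)/E}$, which we may assume is at most one. Proposition 3.1 with $\lambda=0$ and a union bound over units give $D\le\eta$ with probability at least $1-\delta$. Now apply (2).

(b) Let $\ell=\log(2K/\delta)>1$ and $\eta=2\sqrt{K\ell/E}$. Again we may assume $\eta\le1$. Convexity of $x\mapsto(x-\eta)_+$ and Lemma B.1 give

$$\mathbb E(D-\eta)_+\le\frac{8K^2}{E\eta}e^{-\ell}=\frac{\delta\eta}\ell\le\delta\eta.$$

By Markov's inequality, $D\le2\eta$ with probability at least $1-\delta$. Now apply (2).

It remains to substitute the stated values of $E$. Put $L=\log(NK/\delta)$ in (a) and $L=\log(K/\delta)$ in (b). In both cases $L\ge\log2$ and $E^{3/2}\ge TK\sqrt L$, so

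$$T\sqrt{K(L+\log2)/E}\le\sqrt{2/K}\,E\le E.$$

This gives the bounds $5E$ and $9E$. Finally, $\log(K/\delta)\le s\log(\mathcal A/\delta)$. ∎

## C Proofs for Unknown Interference

### C.1 Helper Lemma

Let $\lambda>0$, and let $g_n$ be the neighborhood fit whose coefficient vector has least Euclidean norm. It is determined by the noise of unit $n$ and the treatments of the units in $\mathcal N(n)$.

**Lemma C.1 (The Lasso ignores non-neighbors).** *The event that $\|g_n-r_n\|_\infty\le1$ and some minimizer of $F_n$ lies outside $V_n$ has probability at most $4\mathcal A^Ne^{-E\lambda^2/8}$.*

*Proof.* Define $\rho$ from $g=g_n$ as in Appendix A. For $S\not\subseteq\mathcal B(n)$,

$$\rho(\chi_S)=\frac1E\sum_t\epsilon_t\chi_S(\mathbf a_t)+\frac1E\sum_t(r-g)(\mathbf a_t)\,\chi_S(\mathbf a_t).$$

The first average has independent 1-sub-Gaussian terms. For the second, condition on the noise and on the treatments in $\mathcal N(n)$. This fixes $g$ and all the numbers $(r-g)(\mathbf a_t)$. The $\chi_S(\mathbf a_t)$ remain independent fair signs, because $S$ contains an index outside $\mathcal B(n)$. So when $\|g-r\|_\infty\le1$, inequality (1) applies conditionally to the second average.

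Use (1) with $u=\lambda/2$ on each average and take a union bound over $S$. Outside an event of probability at most $4\mathcal A^Ne^{-E\lambda^2/8}$, the bound $\|g-r\|_\infty\le1$ implies

$$|\rho(\chi_S)|<\lambda\qquad\text{for all }S\not\subseteq\mathcal B(n).\tag{7}$$

Suppose (7) holds and $f\notin V$. Write $f=g+h+w$, where $h\in V$ and $w\ne0$ is a combination of the characters in (7). Then $\|f\|_*=\|g+h\|_*+\|w\|_*$. By (4), (5) and (7),

$$F(f)-F(g)\ \ge\ \underbrace{\lambda\big(\|g+h\|_*-\|g\|_*\big)-\rho(h)}_{\ge0}\ +\ \underbrace{\lambda\|w\|_*-\rho(w)}_{>0}.$$

Hence $f$ is not a minimizer. ∎

### C.2 Proof of Theorem 5.1

Let $\Lambda=\log(4N\mathcal A^N/\delta)$, so that $16\Lambda\le E\lambda^2\le32\Lambda$. Put $\eta=8K\lambda$. We first show that $\mathrm{Reg}_T\le E+2T\eta$ with probability at least $1-\delta$, and for this we may assume $\eta\le1$.

Summed over all units, the exceptional events of Proposition 3.1 and Lemma C.1 have probability at most

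$$N\big(2Ke^{-16KE\lambda^2}+4\mathcal A^Ne^{-E\lambda^2/8}\big)\le6N\mathcal A^Ne^{-2\Lambda}\le\delta.$$

Outside these events, $\|g_n-r_n\|_\infty\le\eta\le1$ for every $n$, so each $\hat r_n$ lies in $V_n$. It is then itself a neighborhood fit, and $\|\hat r_n-r_n\|_\infty\le\eta$. By (2),

$$\mathrm{Reg}_T\le E+16TK\lambda.$$

Let $L=\log(N/\delta)+N\log\mathcal A\ge\log2$. Then $\Lambda=L+\log4\le3L$, so $\lambda\le10\sqrt{L/E}$. The choice of $E$ gives $TK\sqrt{L/E}\le E$, and hence $\mathrm{Reg}_T\le161E$. The stated rate follows from $L\le2N\log(\mathcal A/\delta)$. ∎
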